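# Estimating a Log-Variance Function in Scale-Space without Smoothness: Minimax Exponents and the Root-n Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian kernel smooths of the log-variance function, and their derivatives, at fixed bandwidths in univariate regression with an unknown $\alpha$-Hölder mean. The variance need not be smooth or bounded away from zero. The error standard deviations are only required to be bounded and to have a bounded empirical moment of order $-\gamma$. Risks are conditional on a regular design, such as an equispaced or a typical random one. For normal errors the minimax rate is shown to be $n^{-\rho+o(1)}$, where

$$\rho=\min\Big\{\frac12,\ 2\alpha,\ \frac{\alpha\gamma}{1+\alpha d}\Big\},\qquad d=\min\{2,\max(\gamma,2\gamma-1)\}.$$

Root-$n$ estimation is possible above an explicit smoothness threshold and impossible below it. Above the threshold our estimator, which is tuned to the parameter class, attains the exact minimax constant of the problem with known mean. It also gives a SiZer map with asymptotically exact simultaneous level. The upper bounds extend to a class of symmetric error laws.

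*Key words:* Heteroscedasticity, Log-variance, Minimax rate, Pilot bandwidth, Scale-space, SiZer

## 1 Introduction

Let $0\le x_1<\dots<x_n\le1$ be design points, on which we condition if they are random, and let

$$Y_i=m(x_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The errors are independent and identically distributed with mean 0 and variance 1. Both the mean function $m$ and the variances $\sigma_i^2=v(x_i)$ are unknown. Write $s_i=\log\sigma_i^2$.

The influence of $m$ on variance estimation is well understood when $v$ is smooth. Wang et al. (2008) found the minimax rate for equispaced designs, where an $\alpha$-Hölder mean causes an error of order $n^{-2\alpha}$. Cai and Wang (2008) gave an adaptive estimator, and Shen et al. (2020) treated random designs. Aronow and Lopatto (2026) and Dobriban et al. (2026) studied a constant variance under rough multivariate designs. For a smooth log-variance, Yu and Jones (2004) used local likelihood, and Chen et al. (2009) smoothed the log squared residuals familiar from Harvey (1976).

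Much less is known when the $\sigma_i$ are arbitrary. The closest result is that of Kotekal and Kundu (2025), who found the optimal rate for testing homoscedasticity against an arbitrary variance profile. Their method estimates a quadratic function of the variances by polynomials in differences of the data. The logarithm is not a polynomial and is singular at zero, so it requires other methods.

Arbitrary variances are a natural setting for the scale-space approach of Chaudhuri and Marron (1999, 2000). Their SiZer map makes inferences about kernel smooths of a curve, and at a fixed bandwidth the smooth of a mean function is estimable at rate $n^{-1/2}$ however rough that function is. Park and Huh (2013) developed a SiZer for the log-variance. Their root-$n$ theory assumes that $\log v$ is smooth, that $v$ is bounded away from zero, and that a pilot estimate is close to $m$. Their simulations show that a poor pilot creates false features, and they ask for a scale-space theory covering the mean and the variance together.

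We determine when the scale-space of the log-variance can be recovered at the root-$n$ rate, and how well it can be recovered otherwise. With $K_h$ the $N(0,h^2)$ density, the targets are the derivatives $s_h^{(k)}$, $k\ge0$, of

$$s_h(x)=\frac{\sum_iK_h(x-x_i)s_i}{\sum_iK_h(x-x_i)}. \tag{1.2}$$

This is the smooth of the log-variance itself. Up to an additive constant, it is twice the locally averaged entropy of the noise. It differs from the target of Park and Huh, which is the expectation of a local likelihood fit; see Section 3.

Suppose that the errors are normal, the design is regular, $m$ is $\alpha$-Hölder, the $\sigma_i$ are bounded, and $n^{-1}\sum\sigma_i^{-\gamma}$ is bounded. Our main result is that the minimax rate is $n^{-\rho+o(1)}$, where

$$\rho=\min\Big\{\frac12,\ 2\alpha,\ \frac{\alpha\gamma}{1+\alpha d}\Big\},\qquad d=\begin{cases}\gamma,&\gamma\le1,\\ 2\gamma-1,&1\le\gamma\le3/2,\\ 2,&\gamma\ge3/2.\end{cases} \tag{1.3}$$

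The threshold for root-$n$ estimation is

$$\alpha^*(\gamma)=\begin{cases}1/\gamma,&\gamma\le1,\\ 1,&1\le\gamma\le3/2,\\ 1/(2\gamma-2),&3/2\le\gamma\le3,\\ 1/4,&\gamma\ge3.\end{cases} \tag{1.4}$$

Above it, not knowing the mean costs nothing, even in the constant. When the variances are bounded away from zero, $n$ unrelated variances have the same threshold $1/4$ as one common variance. When they are not, the most precise observations can be the main obstacle: for $\gamma<1$, even a Lipschitz mean rules out the root-$n$ rate. To our knowledge the three regimes given by the last term of $\rho$ are new, as is the attainability of the other two for an arbitrary variance profile.

Several ingredients have earlier sources.

- The upper bounds use chaining for minimum contrast estimators (Birgé and Massart, 1993) and Taylor corrections built from independent pilots (see Nemirovski, 2000).
- The lower bound $n^{-2\alpha}$ follows Wang et al. (2008).
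- The efficiency bound is in the spirit of Zhang (2005) and uses an argument of Hodges and Lehmann (1951).
- The main lower bound hides precise observations among ordinary ones, as in work on a common mean with unknown variances (Liang and Yuan, 2020; Compton and Valiant, 2024), and uses moment matching (Lepski et al., 1999). Its new element is a prior built from a high power of the heat operator.

Section 2 presents the estimators and results. Section 3 illustrates them, Section 4 discusses their limits, and Section 5 contains the proofs.

## 2 SiZer for an arbitrary log-variance function

Fix $\alpha,\gamma>0$, $B\ge3$ and an integer $k\ge0$. Let $I=[0,1]$, and let $H\subset(0,\infty)$ be a compact interval. We use the following assumptions.

**(A.1)** Every subinterval of $I$ of length $\ell\ge(\log n)^2/n$ contains between $n\ell/B$ and $Bn\ell$ design points.

**(A.2)** The error density $\varphi$ is symmetric and nonincreasing on $[0,\infty)$. It has a bounded continuous second derivative and finite moments of all orders.

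**(A.3)** $m\in\mathcal H_\alpha$. That is, with $r=\lceil\alpha\rceil-1$, the functions $m,\dots,m^{(r)}$ are bounded by $B$, and $|m^{(r)}(x)-m^{(r)}(y)|\le B|x-y|^{\alpha-r}$.

**(A.4)** $0<\sigma_i\le B$ for all $i$, and $n^{-1}\sum_i\sigma_i^{-\gamma}\le B$.

**(A.5)** Call $x_i$ isolated if all other design points are at distance at least $1/(Bn)$. Each fixed subinterval of $I$ contains at least $cn$ isolated points for all large $n$, where $c>0$ may depend on the subinterval.

Let $\mathcal P_n$ be the set of $(m,\sigma_1,\dots,\sigma_n)$ satisfying (A.3) and (A.4). Assumption (A.5) is needed only for the lower bound $n^{-2\alpha}$.

Both design conditions hold for $x_i=i/n$. For large $B$ they also hold almost surely, for all large $n$, for an i.i.d. design with density bounded above and away from zero. This follows from Chernoff's inequality, the bounded differences inequality and the Borel–Cantelli lemma.

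### 2.1 Estimation from log squared residuals

Put $f_h(x)=n^{-1}\sum_iK_h(x-x_i)$ and $W_n(h,x,u)=\partial_x^k\{K_h(x-u)/f_h(x)\}$. Then $s_h^{(k)}(x)=n^{-1}\sum_iW_n(h,x,x_i)s_i$.

Let $c_0=E\log\varepsilon_1^2$ and $\omega^2=\mathrm{Var}(\log\varepsilon_1^2)$. For normal errors, $\omega^2=\pi^2/2$. If $m$ were known we could smooth

$$Z_i=\log\{Y_i-m(x_i)\}^2-c_0=s_i+\zeta_i,\qquad \zeta_i=\log\varepsilon_i^2-c_0 .$$

We construct substitutes $\widehat Z_i$ and set

$$\widehat s_h^{(k)}(x)=\frac1n\sum_{i=1}^nW_n(h,x,x_i)\widehat Z_i. \tag{2.1}$$

For $k\ge1$ the weights sum to zero, so the estimator does not require knowledge of the error law. Fix a small $\eta\in(0,1)$.

**Case 1: $\gamma\le3/2$.** Let $t_n=n^{-\alpha/(1+\alpha d)}$, and let $\mathcal N_0\subset\mathcal H_\alpha$ be a smallest $t_n$-net in the supremum norm. Define

$$\widehat m=\arg\min_{g\in\mathcal N_0}\sum_i\log\{Y_i-g(x_i)\}^2,\qquad \widehat Z_i=\log\{Y_i-\widehat m(x_i)\}^2-c_0 .$$

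This pilot maximizes the normal likelihood after all $n$ variances have been profiled out.

When $\gamma>3/2$ we replace $\alpha$ by $\min(\alpha,1)$ and $\gamma$ by $\min(\gamma,3)$. This enlarges $\mathcal P_n$, and it changes neither $\rho$ nor whether $\alpha>\alpha^*(\gamma)$. Put

$$L=\lceil2/\eta\rceil,\qquad t_j=2^{-j},\qquad N_j=\lceil n^\eta t_j^{-2}\rceil,$$

and let $J$ be the largest integer with $t_J\ge n^{-(1-\eta)\alpha/(1+2\alpha)}$. Note that $N_J=o(n)$.

For each level $0\le j\le J$, cut $\{1,\dots,n\}$ into runs of consecutive indices with lengths between $2(L+1)N_j$ and $4(L+1)N_j$. In each run fix $L+1$ disjoint groups of $N_j$ odd indices and $L+1$ disjoint groups of $N_j$ even indices. For an index $i$, take the groups in its run whose parity is opposite to that of $i$. Let $M_{ij0},\dots,M_{ijL}$ be the averages of the responses over these groups.

**Case 2: $3/2<\gamma\le2$.** Set $\widehat Z_i=\log(Y_i-M_{iJ0})^2-c_0$.

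**Case 3: $\gamma>2$.** Decompose $\log y^2=\sum_{j=0}^J\psi_j(y)+\psi_*(y)$, where

$$\psi_0(y)=\log(1+y^2),\qquad \psi_j(y)=\log\frac{y^2+t_j^2}{y^2+4t_j^2}\quad(j\ge1),\qquad \psi_*(y)=\log\frac{y^2}{y^2+t_J^2}.$$

Set

$$\widehat Z_i=\sum_{j=0}^J\sum_{l=0}^L\frac{\psi_j^{(l)}(Y_i-M_{ij0})}{l!}\prod_{q=1}^l(M_{ij0}-M_{ijq})+\psi_*(Y_i-M_{iJ0})-c_0. \tag{2.2}$$

This estimator uses a whole range of pilot bandwidths at once. Residuals of size $t_j$ are handled with a pilot bandwidth of order $N_j/n$, and the sum over $l$ corrects the bias caused by noise in that pilot.

### 2.2 Statistical inference in scale-space

For a sequence $\xi=(\xi_1,\dots,\xi_n)$ write

$$[\xi]=\max_{l\le n}\Big|\frac1n\sum_{i\le l}\xi_i\Big|,$$

and for a random variable write $\|V\|_q=(E|V|^q)^{1/q}$. The next result compares the substitutes with the unobservable $Z_i$.

**Proposition 1.** *Under (A.1)–(A.4), $\sup_{\mathcal P_n}\|[\widehat Z-Z]\|_2=O(n^{-\rho+\eta})$. If $\alpha>\alpha^*(\gamma)$ and $\eta$ is small enough, this quantity is $o(n^{-1/2})$.*

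The law of $Z_i-s_i$ involves neither the mean nor the variances, which makes calibration simple. Suppose that the error law is known. Let $V_n(h,x)=n^{-1}\sum_iW_n(h,x,x_i)^2$, and for $a\in(0,1)$ let $q_n$ be the $(1-a)$-quantile of

$$\sup_{H\times I}\frac{|n^{-1/2}\sum_iW_n(h,x,x_i)\zeta_i|}{V_n(h,x)^{1/2}}. \tag{2.3}$$

This quantile can be simulated. The simultaneous intervals are

$$\widehat s_h^{(k)}(x)\pm q_n\{V_n(h,x)/n\}^{1/2}. \tag{2.4}$$

With $k=1$, the SiZer map marks an increase or a decrease at $(h,x)$ when the interval lies above or below zero.

### 2.3 Asymptotic results

For $(h,x)\in H\times I$ define the minimax risk

$$\mathcal R_n(h,x)=\inf_T\sup_{\mathcal P_n}\|T-s_h^{(k)}(x)\|_2,$$

where $T$ ranges over all estimators. Theorem 1 identifies its exponent.

**Theorem 1.** *(i) Under (A.1)–(A.4),*

$$\sup_{\mathcal P_n}\Big\|\sup_{H\times I}|\widehat s_h^{(k)}(x)-s_h^{(k)}(x)|\Big\|_2=O(n^{-\rho+\eta}).$$

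*(ii) Under (A.1)–(A.5) with normal errors, $\mathcal R_n(h,x)=n^{-\rho+o(1)}$ for every $(h,x)\in H\times I$. In particular, $\sqrt n\,\mathcal R_n(h,x)$ grows as a power of $n$ when $\alpha<\alpha^*(\gamma)$.*

Theorem 2 gives weak convergence and the validity of the map above the threshold.

**Theorem 2.** *Assume (A.1)–(A.4) and $\alpha>\alpha^*(\gamma)$, and let $\eta$ be small enough.*

*(i) Suppose that the empirical distribution of the design converges weakly to $P_X$. Define $W$ as $W_n$, with $f_h$ replaced by $K_h*P_X$. Along every sequence of parameters in $\mathcal P_n$, the process $\sqrt n\{\widehat s_h^{(k)}(x)-s_h^{(k)}(x)\}$ converges weakly in $C(H\times I)$ to a centered Gaussian process with covariance*

$$\omega^2\int W(h_1,x_1,u)W(h_2,x_2,u)\,dP_X(u).$$

*(ii) The probability that the intervals (2.4) cover $s_h^{(k)}(x)$ for all $(h,x)\in H\times I$ tends to $1-a$, uniformly over $\mathcal P_n$.*

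Theorem 3 shows that the limiting variance cannot be reduced.

**Theorem 3.** *Assume (A.1)–(A.4) with normal errors, and fix $(h,x)\in H\times I$. Then*

$$n\mathcal R_n(h,x)^2\ge\frac{\pi^2}{2}V_n(h,x)-o(1),$$

*even if $m$ is known. If $\alpha>\alpha^*(\gamma)$ and $\eta$ is small enough, the estimator (2.1) attains this bound up to $o(1)$.*

**Remark.** The last term of $\rho$ has the following heuristic explanation. The mean is constant to within $t$ over about $nt^{1/\alpha}$ observations, and a fraction $t^\gamma$ of these may have standard deviation $t$. The information per observation about a shift of size $t$ is about $t^2+\min(t^\gamma,t^{2\gamma-1})\asymp t^d$. The same exponents occur for location families with singular densities (Ibragimov and Has'minskii, 1981). When $nt^{1/\alpha+d}$ is small the shift cannot be resolved, and the precise observations leave an uncertainty of order $t^\gamma$ in (1.2).

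## 3 A numerical illustration

Table 1 lists exact values of the exponent and the threshold.

| | $\alpha=1/8$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha^*(\gamma)$ |
|---|---|---|---|---|---|
| $\gamma=1/2$ | 1/17 | 1/9 | 1/5 | 1/3 | 2 |
| $\gamma=1$ | 1/9 | 1/5 | 1/3 | 1/2 | 1 |
| $\gamma=3/2$ | 3/20 | 1/4 | 3/8 | 1/2 | 1 |
| $\gamma=2$ | 1/5 | 1/3 | 1/2 | 1/2 | 1/2 |
| $\gamma\ge3$ | 1/4 | 1/2 | 1/2 | 1/2 | 1/4 |

*Table 1: The minimax exponent $\rho$ and the root-$n$ threshold.*

For a rough variance, the order of smoothing and taking logarithms matters. Let $x_i=i/n$, with $\sigma_i^2=e^{x_i}$ for even $i$ and $\sigma_i^2=e^{-3x_i}/4$ for odd $i$. The local average of the variance is $(e^x+e^{-3x}/4)/2$, which increases on $I$. The local average of the log-variance is $-x-\log2$, which decreases. The local likelihood equations are linear in the squared residuals, so they respond to the first trend. The estimator (2.1) estimates the second.

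## 4 Discussion

The mean sets a resolution below which small variances cannot be measured. Formula (1.3) describes how much this matters for the log-variance, in terms of the smoothness of the mean and the frequency of small variances.

The results have several limits.

- At and below the threshold, the rate is determined only up to a factor $n^{o(1)}$.
- The lower bounds are for normal errors, and the bandwidths $h$ lie in a fixed compact set.
- The estimators use $\alpha$ and $\gamma$, or lower bounds for them. The pilot in Case 1 also uses $B$ and requires a search over a large net. Adaptation and fast computation remain open.
- Risks are conditional on the design. If the functions are fixed first and the risk is averaged over a random design, close pairs of points may improve the term $2\alpha$, as they do in Shen et al. (2020).

## 5 Appendix

Constants $c,C>0$ may depend on $\alpha,\gamma,B,k,H,\eta$ and $\varphi$. They do not depend on $n$ or on the parameter in $\mathcal P_n$. Throughout, $n$ is large.

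### 5.1 Preparatory results

**Lemma 1.** *(i) Each partial derivative of $W_n$ is bounded on $H\times I\times I$, uniformly in $n$. For every sequence $\xi$,*

$$\sup_{H\times I}\Big|\frac1n\sum_iW_n(h,x,x_i)\xi_i\Big|\le C[\xi].$$

*(ii) There is a fixed finite partition of $I$ into intervals with the following property. For each $n,h,x$, the function $W_n(h,x,\cdot)$ has constant sign and modulus at least $c$ on one of these intervals, denoted $I_0$. Under (A.1), therefore, $V_n\ge c$.*

*Proof.* The function $f_h(x)$ is bounded away from zero and has bounded derivatives. This gives the first assertion, and summation by parts gives the second.

As a function of $u$, $W_n$ is $K_h(x-u)$ times a polynomial of degree $k$ with leading coefficient $h^{-2k}/f_h(x)\ge c$. Hence $\sup_{u\in I}|W_n|\ge c$. Part (ii) follows because $W_n$ is uniformly Lipschitz in $u$. ∎

**Lemma 2.** *Assume (A.2). For real $a,b$, let $D(a)=E\log(\varepsilon-a)^2-c_0$ and $V=\log(\varepsilon-a)^2-\log(\varepsilon-b)^2$.*

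*(i) $D$ is even, nondecreasing on $[0,\infty)$, and positive away from 0. If $\gamma\le2$, then $D(a)\le C|a|^\gamma$.*

*(ii) For integers $q\ge2$,*

$$E|V|^q\le q!\,C^q|a-b|,\qquad E|V-EV|^q\le q!\,C^q\min(1,|a-b|).$$

*Proof.* (i) By symmetry and unimodality, $|\varepsilon-a|$ is stochastically nondecreasing in $|a|$. For $a\ne0$ its law differs from that of $|\varepsilon|$, since its second moment is $1+a^2$. This gives the first three properties.

Write $\log y^2=\log(1+y^2)+\log\{y^2/(1+y^2)\}$. The first term has a bounded second derivative and the second is integrable. Since $\varphi''$ is bounded, so is $D''$, and thus $D(a)\le Ca^2$. Jensen's inequality also gives $D(a)\le\log(1+a^2)-c_0$. These two bounds imply the last claim.

(ii) Since $\varphi$ is bounded, a change of variable gives

$$E|V|^q\le C|a-b|\int\Big|\log\frac{y^2}{(y-1)^2}\Big|^qdy\le q!\,C^q|a-b|.$$

It remains to show that the centered moments are at most $q!\,C^q$ for all $a,b$. It is enough that $A=\log\{|\varepsilon-a|/(1+|a|)\}$ has exponential tails uniformly in $a$. For the upper tail, $A\le\log(1+|\varepsilon|)$. For the lower tail, unimodality gives $\varphi(y)\le C/(1+|y|)$, so $P(A\le-z)\le Ce^{-z}$. ∎

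### 5.2 Proof of Proposition 1

#### 5.2.1 The profile likelihood pilot

Let $\gamma\le3/2$, $\gamma_1=\min(\gamma,1)$ and $t=t_n$. Then $d=2\gamma-\gamma_1$ and $n^{-1}=t^{1/\alpha+d}$. Define

$$\ell_i(g)=\log\{Y_i-g(x_i)\}^2,\qquad G_i(g)=\ell_i(g)-E\ell_i(g),\qquad \bar D(g)=\frac1n\sum_iD\Big(\frac{(g-m)(x_i)}{\sigma_i}\Big).$$

By (A.4) and Jensen's inequality, $\sum_i\min(1,u/\sigma_i)\le Bnu^{\gamma_1}$. Lemma 2(ii) and the maximal form of Bernstein's inequality therefore give, for $\|g-g'\|_\infty\le u$ and $z>0$,

$$P\Big\{[G(g)-G(g')]>C\big(\sqrt{u^{\gamma_1}z/n}+z/n\big)\Big\}\le2e^{-z}. \tag{5.1}$$

Let $u_j=2^jt$, and let $j^*$ be the first index with $u_{j^*}\ge2B$. Let $\mathcal N_j$ be a smallest $u_j$-net of $\mathcal H_\alpha$. By Kolmogorov and Tikhomirov (1959), $\log|\mathcal N_j|\le Cu_j^{-1/\alpha}$. For $j\le j^*$ set

$$\Gamma_j=\max\{[G(g)-G(m)]:g\in\mathcal N_0,\ \|g-m\|_\infty\le u_j\}.$$

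Join each such $g$ to $m$ through its nearest points in $\mathcal N_1,\dots,\mathcal N_j$. The links leaving level $l$ have length at most $3u_l$, and there are at most $\exp(Cu_l^{-1/\alpha})$ of them. A union bound in (5.1), followed by integration of the tail, gives

$$\|\Gamma_j\|_4\le C\sum_{l\le j}\Big\{n^{-1/2}u_l^{(\gamma_1-1/\alpha)/2}+n^{-1}u_l^{-1/\alpha}\Big\}. \tag{5.2}$$

At $l=0$ the two terms are $t^\gamma$ and $t^d\le t^\gamma$. Both terms are geometric in $l$, so

$$\|\Gamma_{j^*}\|_4\le C(t^\gamma+n^{-1/2})\log n.$$

Choose $g^*\in\mathcal N_0$ with $\|g^*-m\|_\infty\le t$. Lemma 2(i) and (A.4) give $\bar D(g^*)\le Ct^\gamma$. Since $\sum\ell_i(\widehat m)\le\sum\ell_i(g^*)$ and $D\ge0$, on the event $\|\widehat m-m\|_\infty\le u_j$ we have

$$\bar D(\widehat m)\le Ct^\gamma+2\Gamma_j,\qquad [\widehat Z-Z]\le\bar D(\widehat m)+\Gamma_j\le Ct^\gamma+3\Gamma_j. \tag{5.3}$$

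This event is certain for $j=j^*$, which proves the first assertion in Case 1.

Now let $\alpha>\alpha^*(\gamma)=1/\gamma_1$. Then $t^\gamma=o(n^{-1/2})$, and (5.2) gives

$$\|\Gamma_j\|_4\le Cn^{-1/2}u_j^{c}+Ct^\gamma,\qquad c=(\gamma_1-1/\alpha)/2>0.$$

Fix $u\in(0,1)$. If $g\in\mathcal H_\alpha$ and $\|g-m\|_\infty>u$, then $|g-m|>u/2$ on an interval whose length is bounded below in terms of $u$. By (A.1), the bound $\sigma_i\le B$ and Lemma 2(i), $\bar D(g)$ is then bounded below by a positive constant. Thus (5.3) with $j=j^*$ shows that $P(\|\widehat m-m\|_\infty>u)\to0$ uniformly.

Choose $j$ with $u\le u_j<2u$. By (5.3) and Hölder's inequality,

$$\|[\widehat Z-Z]\|_2\le Ct^\gamma+3\|\Gamma_j\|_2+3\|\Gamma_{j^*}\|_4\,P(\|\widehat m-m\|_\infty>u)^{1/4}\le n^{-1/2}\{Cu^c+o(1)\}.$$

Since $u$ is arbitrary, the second assertion follows.

#### 5.2.2 The local average pilots

Now $\alpha\le1$ and $3/2<\gamma\le3$. For given $i$ and $j$, put

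$$\lambda=\sigma_i/t_j,\qquad R_l=\{M_{ijl}-m(x_i)\}/t_j,\qquad R=(R_0,\dots,R_L).$$

Also put $\tau=n^{-\eta/2}$ and $b_j=(t_J/t_j)^{1+2\alpha}\le1$. By (A.1), a run spans a length at most $CN_j/n$. Hence (A.3) and the Marcinkiewicz–Zygmund inequality give

$$|ER|\le Cb_j,\qquad \|R-ER\|_q\le C_q\tau\quad\text{for each }q\ge1. \tag{5.4}$$

The coordinates of $R-ER$ are independent, symmetric, and independent of $\varepsilon_i$.

We split $\widehat Z_i-Z_i$ into pieces $\xi_i$, each a function of $\varepsilon_i$ and of the vector $R$ at one level. Write $E_i$ for integration over $\varepsilon_i$. Given the observations of one parity, the variables $\xi_i-E_i\xi_i$ of the other parity are independent and centered. Doob's inequality gives

$$\|[(\xi_i-E_i\xi_i)_i]\|_2\le\frac Cn\Big(\sum_iE\xi_i^2\Big)^{1/2}. \tag{5.5}$$

*Step 1: the uncorrected piece.* Take $j=J$. In Case 2 the only piece is $\xi_i=\log(\varepsilon_i-R_0/\lambda)^2-\log\varepsilon_i^2$. Lemma 2 and (5.4) give

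$$\|E_i\xi_i\|_2\le C\lambda^{-\gamma},\qquad E\xi_i^2\le C\lambda^{-1}. \tag{5.6}$$

In Case 3 take $\xi_i=\Psi_*(\lambda\varepsilon_i-R_0)-\Psi_*(\lambda\varepsilon_i)$, where $\Psi_*(y)=\log\{y^2/(1+y^2)\}$. The function $\Psi_*$ is integrable and square integrable. The density of $\lambda\varepsilon_i$ is at most $C\lambda^{-1}$, and its second derivative is at most $C\lambda^{-3}$ in modulus. The even function $z\mapsto E\Psi_*(\lambda\varepsilon_i+z)$ inherits these two bounds. Hence

$$|E_i\xi_i|\le C\min(\lambda^{-1},\lambda^{-3})(1+R_0^2),$$

and (5.6) holds again because $1\le\gamma\le3$.

In either case, (5.5), (5.6) and (A.4) give

$$\|[\xi]\|_2\le C\big(t_J^\gamma+n^{-1/2}t_J^{1/2}\big). \tag{5.7}$$

This proves both assertions in Case 2. From now on $2<\gamma\le3$.

*Step 2: the corrected pieces.* Fix $0\le j\le J$ and let $\Psi(y)=\psi_j(t_jy)$. The piece at level $j$ is $\xi_i=Q(\lambda\varepsilon_i,R)-\Psi(\lambda\varepsilon_i)$, where

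$$Q(y,r)=\sum_{l=0}^L\frac{\Psi^{(l)}(y-r_0)}{l!}\prod_{q=1}^l(r_0-r_q).$$

All derivatives of $\Psi$ of positive order are bounded and square integrable. Therefore

$$\int\{Q(y,r)-\Psi(y)\}^2dy\le C|r|^2(1+|r|)^{2L},$$

and so $E\xi_i^2\le C\lambda^{-1}(\tau+b_j)^2$. By (5.5),

$$\|[(\xi_i-E_i\xi_i)_i]\|_2\le Cn^{-1/2}t_j^{1/2}(\tau+b_j). \tag{5.8}$$

Let $F(z)=E\Psi(\lambda\varepsilon_i+z)$ and $p_i=\min(1,\lambda^{-3})$. Note that $\sum_ip_i\le Bnt_j^\gamma$. We have

$$\|F^{(l)}\|_\infty\le Cp_i,\qquad 2\le l\le L+2. \tag{5.9}$$

Indeed, the left side is always bounded, which suffices for $j=0$ because then $\lambda\le B$. For $j\ge1$, $\Psi^{(l-2)}$ is integrable, and placing two derivatives on the density of $\lambda\varepsilon_i$ gives the bound $C\lambda^{-3}$.

Define

$$\bar Q(r)=EQ(\lambda\varepsilon_i,r)=\sum_{l=0}^L\frac{F^{(l)}(-r_0)}{l!}\prod_{q=1}^l(r_0-r_q),$$

so that $E_i\xi_i=\bar Q(R)-F(0)$. The function $\bar Q$ is even, and its second derivatives involve only derivatives of $F$ of order at least two. By (5.9),

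$$|\nabla^2\bar Q(r)|\le Cp_i(1+|r|)^L,\qquad |\nabla\bar Q(r)|\le Cp_i|r|(1+|r|)^L. \tag{5.10}$$

*Step 3: bias.* Let $\tilde R=R-ER$. Its coordinates are independent and centered, so Taylor's formula gives

$$E\bar Q(\tilde R)=E\sum_{l=0}^L\frac{F^{(l)}(-\tilde R_0)\tilde R_0^{\,l}}{l!}=F(0)+O(\tau^{L+1})=F(0)+O(n^{-1}).$$

The function $\delta\mapsto E\bar Q(\delta+\tilde R)$ is even, so its gradient vanishes at zero. By (5.4) and (5.10), $|E\xi_i|\le C(p_ib_j^2+n^{-1})$. Since $t_j^\gamma b_j^2$ is monotone in $j$,

$$[(E\xi_i)_i]\le C(t_j^\gamma b_j^2+n^{-1})\le C\big(t_J^\gamma+t_J^{2+4\alpha}+n^{-1}\big). \tag{5.11}$$

*Step 4: fluctuation of the pilots.* Put $\xi_i'=E_i\xi_i-E\xi_i$. By (5.4) and (5.10),

$$\|\xi_i'\|_2\le\|\bar Q(R)-\bar Q(ER)\|_2\le Cp_i\tau(\tau+b_j).$$

These variables are centered, and those from different runs are independent. Apply Doob's inequality to the sums over complete runs. Bound the remaining part of a partial sum by the largest sum of $|\xi_i'|$ over one run. The Cauchy–Schwarz inequality within runs and the bound $N_j\tau^2\le2t_j^{-2}$ then give

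$$\|[\xi']\|_2\le\frac Cn\Big(N_j\sum_i\|\xi_i'\|_2^2\Big)^{1/2}\le Cn^{-1/2}t_j^{\gamma/2-1}(\tau+b_j). \tag{5.12}$$

*Step 5: summation.* Let $c_1=\gamma/2-1\in(0,1/2]$. Since $b_j\le(t_J/t_j)^{c_1}$, both (5.8) and (5.12) are at most $Cn^{-1/2}(\tau+t_J^{c_1})$. There are $O(\log n)$ levels. Together with (5.7) and (5.11), this yields

$$\|[\widehat Z-Z]\|_2\le C\log n\,\Big\{n^{-(1-\eta)\alpha\gamma/(1+2\alpha)}+n^{-2\alpha(1-\eta)}+n^{-1/2-c}\Big\}.$$

This is $O(n^{-\rho+\eta})$. If $\alpha>\alpha^*(\gamma)$, both $\alpha\gamma/(1+2\alpha)$ and $2\alpha$ exceed $1/2$, so the bound is $o(n^{-1/2})$ for small $\eta$. ∎

### 5.3 Proofs of Theorems 1–3

**Proof of Theorem 1(i).** By Lemma 1(i), the supremum of the error is at most $C[\widehat Z-Z]+C[\zeta]$. Apply Proposition 1 to the first term and Doob's inequality to the second. ∎

**Proof of Theorem 2.** Let $U_n(h,x)=n^{-1/2}\sum_iW_n(h,x,x_i)\zeta_i$. By Lemma 1(i) and Proposition 1, uniformly over $\mathcal P_n$,

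$$\Big\|\sup_{H\times I}\big|\sqrt n\{\widehat s_h^{(k)}(x)-s_h^{(k)}(x)\}-U_n(h,x)\big|\Big\|_2\to0. \tag{5.13}$$

In (i), $W_n\to W$ uniformly, and Lindeberg's theorem gives the finite-dimensional limits of $U_n$. By Lemma 1(i), the squared Sobolev norm of order two of $U_n$ has bounded expectation. This Sobolev space embeds compactly in $C(H\times I)$, which gives tightness.

For (ii), take any sequence of parameters. Every subsequence has a further subsequence along which the empirical design distribution converges. Along it, the statistic (2.3) and its counterpart for the estimator both converge in law to $\sup|U|$, where $U$ is a continuous centered Gaussian process with unit variance. Such a supremum has a continuous distribution function (Chernozhukov et al., 2014). Both distribution functions therefore converge uniformly to this limit, and the coverage probability tends to $1-a$. ∎

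In the remaining proofs $\varphi$ is the standard normal density. We write $w_i=W_n(h,x,x_i)$ and $\theta=n^{-1}\sum w_is_i$.

**Proof of Theorem 3.** Attainment follows from (5.13), because $EU_n^2=\omega^2V_n$.

For the lower bound take $m=0$. First consider one observation $Y=e^{s/2}\varepsilon$, with $s$ uniform on $[0,1]$ and $\zeta=\log\varepsilon^2-c_0$. For bounded $g$ write $\bar g(Y)=E\{g(s)\mid Y\}$.

These functions are dense among the square integrable functions of $Y^2$. Indeed, if $b(Y^2)$ is orthogonal to all of them, then $E\{b(Y^2)\mid s\}=0$ for almost every $s$. Uniqueness of Laplace transforms then gives $b=0$. So, given $\epsilon>0$, there is a bounded $g$ with

$$\int_0^1g=0,\qquad \|\bar g(Y)-E(\zeta\mid Y)\|_2\le\epsilon .$$

For $0\le\vartheta\le1/\epsilon$, let the $s_i$ be independent with densities $1+\vartheta n^{-1/2}w_ig$ on $[0,1]$. Every realization satisfies (A.4). We need only consider estimators $T$ whose maximal mean squared error is at most $\omega^2V_n/n$. Write

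$$\sqrt n(T-\theta)=A+U_n,\qquad A=\sqrt n\Big(T-\frac1n\sum_iw_iZ_i\Big).$$

Then $A$ is a function of the data, and $E_\vartheta A^2\le C$ with $C$ independent of $\epsilon$ and $g$.

The polynomial $\vartheta\mapsto E_\vartheta A$ is bounded by $C$ on $[0,1/\epsilon]$. At some $\vartheta$ in this interval its derivative is therefore at most $C\epsilon$ in modulus. This derivative equals $E_\vartheta(AS)$, while $E_\vartheta(AU_n)=E_\vartheta(AS')$, where

$$S=\frac1{\sqrt n}\sum_i\frac{w_i\bar g(Y_i)}{1+\vartheta n^{-1/2}w_i\bar g(Y_i)},\qquad S'=\frac1{\sqrt n}\sum_iw_iE_\vartheta(\zeta_i\mid Y_i).$$

The summands of $S-S'$ are independent and centered. The prior densities tend uniformly to one, so $\|S-S'\|_2\le C\epsilon+o(1)$. Hence $|E_\vartheta(AU_n)|\le C\epsilon+o(1)$, and

$$nE_\vartheta(T-\theta)^2\ge\omega^2V_n-C\epsilon-o(1).$$

The maximal risk is at least this average risk, and $\epsilon$ is arbitrary. ∎

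**Proof of Theorem 1(ii).** The upper bound follows from part (i), since $\eta$ is arbitrary. Theorem 3 and Lemma 1(ii) give $\mathcal R_n\ge cn^{-1/2}$. Two further lower bounds are needed.

Both use the following standard argument. Suppose that two priors give laws of the data whose total variation distance tends to zero. Suppose also that, with prior probability tending to one, the parameter lies in $\mathcal P_n$ and $\theta$ lies within $r/4$ of $\theta^+$ or $\theta^-$ respectively, where $|\theta^+-\theta^-|\ge r$. Any estimator defines a test by choosing the nearer of $\theta^\pm$, and the two error probabilities sum to at least $1-o(1)$. Hence $\mathcal R_n\ge cr$.

Let $I_0$ be as in Lemma 1(ii). Fix a smooth function $\kappa$ with compact support in $(0,1)$, with $0\le\kappa\le1$ and $\kappa=1$ on $[1/3,2/3]$.

**The bound $n^{-2\alpha}$.** Let $\mathcal S$ index the isolated points in $I_0$. Choose an integer $q$ with $2q\alpha>1$. Let the $\xi_i$ be i.i.d. bounded variables whose first $2q-1$ moments are those of $N(0,1)$; Gauss–Hermite quadrature provides such a law. Put $\delta=c_2n^{-\alpha}$.

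Under the first prior, all $\sigma_i=1$ and

$$m(u)=\delta\sum_{i\in\mathcal S}\xi_i\,\kappa\{1/2+Bn(u-x_i)\}.$$

The bumps have disjoint supports, each containing one design point, and $m\in\mathcal H_\alpha$ for small $c_2$. Under the second prior, $m=0$, $\sigma_i^2=1+\delta^2$ on $\mathcal S$, and $\sigma_i=1$ elsewhere.

Both laws of the data are product measures. By Taylor's formula for $\varphi(y-\delta\xi)$, corresponding factors differ by at most $C\delta^{2q}$ in total variation, and $n\delta^{2q}\to0$. By (A.5), the values of $\theta$ differ by at least $c\delta^2$. Thus $\mathcal R_n\ge cn^{-2\alpha}$.

**The bound $n^{-\alpha\gamma/(1+\alpha d)-o(1)}$.** We may assume $\alpha\gamma/(1+\alpha d)<1/2$. Fix $0<\eta<\min(1,\alpha d)$ and set

$$t=n^{-(1+\eta)\alpha/(1+\alpha d)},\qquad \ell=C_0t^{1/\alpha},\qquad A_n=n^{\eta/2},\qquad L=\lceil2/\eta\rceil,$$

where $C_0$ is a large constant. Then $n\ell$ and $nt^\gamma$ grow as powers of $n$, and

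$$n\ell\,A_n^2t^d=C_0. \tag{5.14}$$

In particular $A_n^2t^2\le A_n^2t^d\to0$.

*Step 1: the priors.* Place $\lfloor|I_0|/\ell\rfloor$ disjoint blocks of length $\ell$ in $I_0$. Outside the blocks let $m=0$ and $\sigma_i=1$. Each block has a parameter $(p,\mu,u)\in[0,1]\times[-1,1]\times[1,2]$.

- The mean on the block is $t\mu$ times the copy of $\kappa$ rescaled to the block. For large $C_0$ this gives $m\in\mathcal H_\alpha$.
- Each point in the middle third of the block is independently declared *precise* with probability $pt^\gamma$.
- A precise point has variance $t^2u$, and every other point has variance 1.

Let $\nu$ be the signed measure on $\{0,1/L,\dots,1\}$ determined by the Vandermonde system

$$\int p^j\,d\nu(p)=1\{j=1\},\qquad 0\le j\le L.$$

Let $\mathcal L=\partial_u-\frac12\partial_\mu^2$ be the heat operator, with adjoint $\mathcal L^*=-\partial_u-\frac12\partial_\mu^2$. Take a smooth probability density $\chi$ with compact support in $(-1,1)\times(1,2)$, and define

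$$d\Lambda=d\nu(p)\,\{(\mathcal L^*)^{L+1}\chi\}(\mu,u)\,d\mu\,du .$$

This signed measure has total mass zero. Integration by parts gives

$$\int p\log(t^2u)\,d\Lambda=(-1)^LL!\iint\chi(\mu,u)\,u^{-L-1}\,d\mu\,du, \tag{5.15}$$

which is a nonzero constant. Write $\Lambda=c_L(\Lambda^+-\Lambda^-)$, where $\Lambda^\pm$ are probability measures and $c_L>0$ does not depend on $n$. The two priors draw the block parameters independently from $\Lambda^+$ and from $\Lambda^-$ respectively.

*Step 2: admissibility and separation.* The number $N$ of precise points is stochastically at most binomial with parameters $(n,t^\gamma)$. So $N\le2nt^\gamma$ with probability tending to one. On this event

$$\frac1n\sum_i\sigma_i^{-\gamma}\le1+t^{-\gamma}N/n\le3,$$

and (A.4) holds.

By (A.1), the middle thirds contain at least $cn$ points. Lemma 1(ii) and (5.15) show that the prior means $\theta^\pm$ of $\theta$ differ by at least $ct^\gamma$.

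The blocks are independent and $|s_i|\le C\log n$. The number of precise points in a block has second moment at most $C\{n\ell t^\gamma+(n\ell t^\gamma)^2\}$. Under either prior, therefore,

$$\mathrm{Var}(\theta)\le C(\log n)^2\,t^{2\gamma}\{(nt^\gamma)^{-1}+\ell\}=o(t^{2\gamma}).$$

*Step 3: a complex extension of the likelihood.* Fix a block. Let $\kappa_i$ be the value of its rescaled bump at $x_i$, and let $g_{\mu,u}$ be the $N(t\mu,t^2u)$ density. For complex $p$ and $z$ define

$$f_i(y)=\begin{cases}(1-pt^\gamma)\varphi(y-tz)+pt^\gamma g_{\mu,u}(y),&x_i\text{ in the middle third},\\ \varphi(y-tz\kappa_i),&\text{otherwise}.\end{cases}$$

Let $P(p,z,\mu,u)=\prod_if_i(y_i)$, the product being over the block. Given the block parameter, the density of the block's responses is $P(p,\mu,\mu,u)$. Thus $z$ separates the location of the ordinary points from that of the precise ones.

We claim that

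$$\int|f_i|\le1+CA_n^2t^d\qquad\text{for }|p|,|z|\le A_n. \tag{5.16}$$

Points outside the middle third correspond to $p=0$, so it is enough to treat the first form of $f_i$.

If $\gamma\le1$, then $d=\gamma$. The claim follows from the triangle inequality and the bound $\int|\varphi(y-tz)|\,dy\le e^{|tz|^2/2}$.

If $\gamma>1$, use $\int f_i=1$ and the Cauchy–Schwarz inequality:

$$\Big(\int|f_i|\Big)^2\le1+\int\frac{|f_i-\varphi|^2}{\varphi}.$$

Direct calculation gives $\int|\varphi(\cdot-tz)-\varphi|^2/\varphi=e^{|tz|^2}-1$ and $\int g_{\mu,u}^2/\varphi\le C/t$. The last integral in the display is thus at most $CA_n^2(t^2+t^{2\gamma-1})\le CA_n^2t^d$. This proves (5.16).

A block contains at most $Bn\ell$ points. By (5.14) and (5.16), $\int|P|\,dy\le C$ whenever $|p|,|z|\le A_n$, uniformly in $(\mu,u)$.

*Step 4: cancellation.* The function $P$ is entire in $(p,z)$. Expand it as

$$P=\sum_{j,l\ge0}p^jz^lP_{jl}(\mu,u;y).$$

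Cauchy's formula and Step 3 give $\int|P_{jl}|\,dy\le CA_n^{-j-l}$. Set $z=\mu$ and integrate against $\Lambda$. We show that every term with $j,l\le L$ vanishes.

If $j\ne1$, this follows from the definition of $\nu$.

If $j=1$, then $P_{1l}$ is an affine function of the values $g_{\mu,u}(y_i)$, with coefficients free of $(\mu,u)$. Since $\mathcal Lg_{\mu,u}(y)=0$, we have $\mathcal LP_{1l}=0$. For any smooth solution $F$ of $\mathcal LF=0$, the derivative $\partial_\mu F$ is again a solution, and

$$\mathcal L(\mu^lF)=-l\mu^{l-1}\partial_\mu F-\tfrac12l(l-1)\mu^{l-2}F .$$

By induction, $\mathcal L^{l+1}(\mu^lF)=0$. Hence $\mathcal L^{L+1}(\mu^lP_{1l})=0$ for $l\le L$, and the term vanishes after integration by parts.

On the support of $\Lambda$ we have $|p|,|\mu|\le1$. Summing the remaining terms gives

$$\int\Big|\int P(p,\mu,\mu,u)\,d\Lambda\Big|\,dy\le CA_n^{-L-1}\le Cn^{-1-\eta/2}.$$

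There are at most $n$ blocks, and they are independent. The total variation distance between the two laws of the data therefore tends to zero.

With Step 2, this gives

$$\mathcal R_n\ge ct^\gamma=cn^{-(1+\eta)\alpha\gamma/(1+\alpha d)}.$$

Since $\eta$ can be arbitrarily small, the proof is complete. ∎
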